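# Computing Bayesian Steady-State Means in a Single Run: Minimax Rates and a Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

We study the estimation of $\alpha=E\{r(Z)\}$, where $Z$ is uniform on the $d$-dimensional torus and $r(z)$ is a steady-state mean of an ergodic Markov chain that satisfies a laziness condition. We impose three conditions, each on average over $z$: a Kipnis–Varadhan variance bound on the output, regularity of order $p\in(1,2]$ of the stationary law, and an initial transient of order $n^{-\gamma}$, where $0<\gamma\le p-1$. When $r$ has Sobolev smoothness $s$, we show that the minimax rate in probability, over all procedures that call the simulator $c$ times, is $c^{-\rho}$ with
$$\rho=\min\left\{\frac12,\ \frac{(p-1)(2s+d)}{2p(d-1)}\right\}.$$
Here $\rho=1/2$ if $d=1$, and bounded Hardy–Krause variation counts as $s=d/2$. The rate is attained by a time average over one run in which the parameters oscillate at random frequencies. Procedures that use only the outputs of restarted runs can be polynomially slower. When the second term in the minimum exceeds $1/2$, the time average also obeys a central limit theorem, for which no rate is needed on the initial transient.

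**Key Words and Phrases:** Bayesian simulation, nested simulation, initialization bias, minimax rate, inhomogeneous Markov chain, central limit theorem

## 1. INTRODUCTION

Suppose that a service center is modeled as a Markov chain whose arrival and service parameters are known only through a posterior distribution. If $r(z)$ is the long-run cost per step under the parameter $z$, then the posterior mean cost is
$$\alpha=E\{r(Z)\}. \tag{1}$$
The usual way to compute (1) is to select many values of $z$, simulate the system afresh at each, and average the results. Every run then has its own initial transient.

Andradóttir and Glynn (2016) analyze this approach when a run of length $t$ has bias of order $t^{-\gamma}$. They ask when the canonical rate $c^{-1/2}$ in the budget $c$ can be achieved. Independent sampling gives $c^{-\gamma/(2\gamma+1)}$. If $r$ has bounded Hardy–Krause variation, quasi-random points give the canonical rate for $\gamma>1$, and give $c^{-\gamma/(1+\gamma)}$ up to logarithms for $\gamma\le1$. These results concern particular estimators, and leave open what other uses of the simulator could achieve.

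We answer that question for the class of Markov chain models defined by Assumptions 3.1 and 3.2. Besides ergodicity and a laziness condition, these bound a variance norm of the output, the regularity $p\in(1,2]$ of the stationary law, the transient (with exponent $\gamma\le p-1$), and the periodic smoothness $s$ of $r$. The value $p=2$ applies when the stationary law is smooth in $z$ and its score function satisfies the same variance condition as the output. We assume neither a spectral gap nor continuity of the transition law in $z$. With errors measured in probability, our results are as follows.

(i) A single run with oscillating parameters converges at the rate $c^{-\rho}$ given in the abstract (Theorem 4.5).

(ii) No procedure that accesses the model by calling its update function has a better worst-case rate (Theorem 5.1). Thus the canonical rate is achievable on the class if and only if
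$$(p-1)(2s+d)\ge p(d-1). \tag{2}$$

(iii) For $d\ge2$, procedures that use only the outputs of restarted runs cannot improve on the exponent $\gamma(2s+d)/[2(1+\gamma)d]$ (Theorem 3.6).

(iv) If (2) is strict, the single-run estimator is asymptotically normal. Its limiting variance is the posterior mean of the fixed-parameter variance constants, and no rate on the transient is required (Theorem 4.8).

For example, let $p=2$, let $d\ge2$, and let $r$ have bounded Hardy–Krause variation. Restarted runs are then limited to the exponent $\gamma/(1+\gamma)$ found by Andradóttir and Glynn. One continuous run attains $1/2$, however small $\gamma$ is. Our setting does require more structure than theirs, because the parameter must be changeable during a run.

Other approaches to nested expectations include multilevel Monte Carlo (Giles, 2008) and kernel quadrature (Chen, Naslidnyk, and Briol, 2025). The unbiased estimators of Glynn and Rhee (2014) and Jacob, O'Leary, and Atchadé (2020) give the canonical rate without smoothness, but need couplings that contract or meet quickly. Plummer (2015) and Mathews et al. (2024) carry states from one parameter value to the next when computing cut posteriors. Oscillating parameters were used for sensitivity analysis by Cukier et al. (1973) and, within a simulation run, by Schruben and Cogliano (1987). For the equidistribution of typical lines on the torus, see Beck (2015).

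Our proofs build on the martingale approximation of Kipnis and Varadhan (1986) and the forward–backward decomposition of Lyons and Zheng (1988). We also compare the simulated chain with a process that stays exactly in equilibrium. That idea appears in Vaikuntanathan and Jarzynski (2008). It is made quantitative by Guo, Tao, and Chen (2025) for diffusions and by He et al. (2026) for finite chains, and our quantity $D$ is a one-step relative of their actions. Central limit theorems for varying kernels are commonly proved from regularity of the solution of Poisson's equation (Andrieu and Moulines, 2006; Laitinen and Vihola, 2024), or from local stationarity and geometric mixing (arXiv:2612.40430). Ours uses neither. The lower bounds adapt the hidden-bump method of Bakhvalov (1959).

Section 2 explains the exponents informally. Section 3 gives the assumptions and treats restarted runs. Section 4 analyzes the single-run procedure, Section 5 proves its optimality, and Section 6 concludes. Two lemmas are proved in the appendix.

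## 2. HEURISTIC ARGUMENTS

Let the parameter travel along a curve of length $L$ during $c$ steps. Regularity of order $p$ will mean that a move of size $t$ disturbs the equilibrium by about $t^p$. The disturbances total $c(L/c)^p$, so we can afford $L\approx c^{1-1/p}$. A well-spread curve of this length passes within $h\approx L^{-1/(d-1)}$ of every point. A function of smoothness $s$ can conceal an integral of size $h^{s+d/2}$ in a cube of side $h$. Adding the simulation noise $c^{-1/2}$ gives the rate $c^{-\rho}$.

Now consider $m$ separate runs of length $t=c/m$. A bound $t^{-\gamma}$ on the average transient allows the runs to be uninformative on a set of volume $t^{-\gamma}$. Balancing this volume against $1/m$ gives $m\approx c^{\gamma/(1+\gamma)}$ and $h\approx m^{-1/d}$. A continuous run therefore replaces $d$ by $d-1$ and $\gamma$ by $p-1$. The proofs below do not rely on these arguments.

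## 3. RESTARTED RUNS

### 3.1. Models and assumptions

Let $Z$ be uniform on $\mathbb T=\mathbb R^d/\mathbb Z^d$, and let $|\cdot|$ be the maximum norm. A *model* consists of a standard Borel space $\mathcal X$, an initial state $x_0$, a measurable output $f:\mathbb T\times\mathcal X\to\mathbb R$, and a measurable update function $\Phi:\mathbb T\times\mathcal X\times[0,1)\to\mathcal X$. The kernel $P_z(x,\cdot)$ is the law of $\Phi(z,x,W)$ for uniform $W$.

One evaluation of $\Phi$ is a *call*. A *procedure with budget $c$* knows $\mathcal X$, $x_0$, and $f$. It makes at most $c$ calls, at arguments that it may choose adaptively and randomly.

We write $g$ for a bounded measurable function on $\mathcal X$, and $\|\nu\|=\sup_{|g|\le1}|\nu(g)|$ for the norm of a signed measure. Let $\pi_z$ be the stationary law of $P_z$, and put
$$r(z)=\pi_z(f(z,\cdot)),\qquad \varphi_z=f(z,\cdot)-r(z),\qquad \Gamma_z(dx,dy)=\pi_z(dx)P_z(x,dy).$$
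With $\nabla g(x,y)=g(y)-g(x)$, define
$$\mathcal E_z(g)=\pi_z(g(I-P_z)g)=\tfrac12\Gamma_z((\nabla g)^2),\qquad \|\psi\|_{-1,z}^2=\sup_g\{2\pi_z(\psi g)-\mathcal E_z(g)\},$$
$$D(z,z')=\sup_{|g|\le1}\{2(\pi_{z'}-\pi_z)(g)-\mathcal E_z(g)\},\qquad \omega(t)=\sup_{|v|\le t}E\{D(Z,Z+v)\}.$$
The suprema over $g$ can be restricted to the countable set $\mathcal G$ of rational simple functions on a countable generating algebra. They are therefore measurable.

By scaling, $\|\psi\|_{-1,z}$ is the least constant $C$ with $|\pi_z(\psi g)|\le C\mathcal E_z(g)^{1/2}$ for all $g$. For $u\in L^2(\pi_z)$, stationarity gives
$$\pi_z(g(I-P_z)u)=\Gamma_z(u(y)\nabla g),\qquad\text{so that}\qquad \|(I-P_z)u\|_{-1,z}\le\sqrt2\,\|u\|_2. \tag{3}$$

**ASSUMPTION 3.1.** *For some $\epsilon\in(0,1/2]$:*

*(i) For all $z$ and $x$, $\|P_z^n(x,\cdot)-\pi_z\|\to0$ as $n\to\infty$.*

*(ii) For all $z$, the operator $P_z-\epsilon I$ has norm at most $1-\epsilon$ on $L^2(\pi_z)$.*

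*(iii) Each $f(z,\cdot)$ is $\pi_z$-integrable, $E\{r(Z)^2\}<\infty$, and $E\{\|\varphi_Z\|_{-1,Z}^2\}<\infty$.*

Fix $\epsilon$, $K>0$, $p\in(1,2]$, $\gamma\in(0,p-1]$, and $s\ge0$. Let $\hat r(k)$, $k\in\mathbb Z^d$, denote the Fourier coefficients of $r$.

**ASSUMPTION 3.2.**

*(i) $E\{\|\varphi_Z\|^2_{-1,Z}\}\le K$.*

*(ii) $\omega(t)\le Kt^p$ for all $t>0$.*

*(iii) $E\{\|P_Z^n(x_0,\cdot)-\pi_Z\|\}\le Kn^{-\gamma}$ for all $n\ge1$.*

*(iv) In the Sobolev case, $\sum_{k\ne0}|k|^{2s}|\hat r(k)|^2\le K$. In the Hardy–Krause case, $r$ has Hardy–Krause variation at most $K$ on $[0,1]^d$, and we set $s=d/2$.*

For either case, $\mathcal M$ denotes the class of models that satisfy both assumptions. Constants denoted by $C$ do not depend on the budget or on the model in $\mathcal M$.

**Remark 3.1.** Part (ii) of Assumption 3.1 holds for reversible chains with spectrum in $[-1+2\epsilon,1]$. It can be enforced for any chain by skipping each step with probability $\epsilon$.

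For a reversible chain with variance constant $\sigma^2(z)$, the spectral theorem gives $2\|\varphi_z\|_{-1,z}^2=\sigma^2(z)+\pi_z(\varphi_z^2)$. Part (iii) is thus an averaged form of the Kipnis–Varadhan condition. Without reversibility, (3) bounds the norm whenever Poisson's equation has a square-integrable solution.

The modulus $\omega$ can be bounded through the score of the stationary law.

**PROPOSITION 3.2.** *Suppose that part (i) of Assumption 3.1 holds. Let $\ell_z(x)\in\mathbb R^d$ be jointly measurable with $\pi_z(\ell_z)=0$, and put*
$$\mathcal R(t)=\sup_{|v|\le t}E\{\|\pi_{Z+v}-\pi_Z-(v\cdot\ell_Z)\pi_Z\|\}.$$

*(a) If $E\{\pi_Z(|\ell_Z|)\}<\infty$ and $\mathcal R(t)=o(t)$, then $\omega(t)=o(t)$ as $t\to0$.*

*(b) If $E\{\|\ell_{Z,j}\|^2_{-1,Z}\}<\infty$ for each $j$ and $\mathcal R(t)=O(t^2)$, then $\omega(t)=O(t^2)$.*

**Proof:** We have $\omega(t)\le2\mathcal R(t)+\sum_jE\{S_{Z,j}(t)\}$, where
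$$S_{z,j}(t)=\sup_{|g|\le1}\{2t\pi_z(\ell_{z,j}g)-\mathcal E_z(g)/d\}\le dt^2\|\ell_{z,j}\|_{-1,z}^2.$$
This proves (b).

For (a), write $\ell_{z,j}=(I-P_z)u+\ell'$ with $u$ bounded. We can make $\pi_z(|\ell'|)$ arbitrarily small: approximate $\ell_{z,j}$ in $L^1$ by a bounded centered function $g$, and take $u=\sum_{n<k}P_z^ng$ with $k$ large. By (3),
$$S_{z,j}(t)\le2t\pi_z(|\ell'|)+2dt^2\|u\|_2^2,$$
so $S_{z,j}(t)/t\to0$. This ratio is at most $2\pi_z(|\ell_{z,j}|)$, and dominated convergence applies. □

**Remark 3.3.** A model parameterized by the cube $[0,1]^d$ is transferred to $\mathbb T$ by the folding map $z_j\mapsto2\,\mathrm{dist}(z_j,\mathbb Z)$. This map preserves the uniform law and bounded Hardy–Krause variation, though not higher Sobolev smoothness. If the stationary law is twice continuously differentiable in total variation on the cube, then $\mathcal R(t)=O(t^2)$. Indeed, a step crosses a fold with probability $O(t)$, and the remainder is then $O(t)$.

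### 3.2. A lower bound

A *restart procedure* begins each run at $x_0$, keeps its parameter fixed, and observes only the outputs $f(z,X_n)$. It may choose the parameters, run lengths, and random numbers adaptively. This covers the estimators of Andradóttir and Glynn (2016) when their inner estimates come from such runs. It also covers deletion, jackknifing, and multilevel combinations of such runs.

Both of our lower bounds use the next two lemmas.

**LEMMA 3.4.** *Suppose that $\mathcal E_z(g)\ge q\,\mathrm{Var}_{\pi_z}(g)$ for all $g$, where $0<q\le1$. Then $D(z,z')\le8q^{1-p}H^p$, where $H^2=\int(\sqrt{d\pi_{z'}}-\sqrt{d\pi_z})^2$.*

**Proof:** Let $|g|\le1$. Apply the identity $b-a=2\sqrt a(\sqrt b-\sqrt a)+(\sqrt b-\sqrt a)^2$ to the two densities, and integrate against $g-\pi_z(g)$. This gives
$$|(\pi_{z'}-\pi_z)(g)|\le2H\,\mathrm{Var}_{\pi_z}(g)^{1/2}+2H^2.$$
Hence $D\le8H^2/q$. Also $D\le2\|\pi_{z'}-\pi_z\|\le4H$. Take the geometric mean of these bounds with weights $p-1$ and $2-p$. □

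**LEMMA 3.5.** *Consider models $0,1,\dots,J$ with common $\mathcal X$, $x_0$, and $f$, where $J\ge4c$. Suppose that $\alpha=0$ in model 0 and $\alpha=\alpha_1>0$ in the others. Suppose also that each call can be assigned one index in $\{1,\dots,J\}$ so that models $j$ and 0 yield the same observations until a call with index $j$ is made. Then, in some model, a procedure with budget $c$ errs by at least $\alpha_1/2$ with probability at least $3/7$.*

**Proof:** Condition on the randomization of the procedure. In model 0 it uses at most $J/4$ indices, so it returns the same answer in at least three quarters of the other models. Let $b$ be the probability that its answer in model 0 is below $\alpha_1/2$. The error probability is at least $1-b$ in model 0, and at least $3b/4$ on average in the others. □

Fix smooth functions $\xi,\chi:\mathbb R^d\to[0,1]$, supported in $(0,1)^d$, with $\chi\not\equiv0$ and $\xi=1$ on the support of $\chi$. We choose them so that the square roots of $\xi$, $1-\xi$, $\chi$, and $1-\chi$ are Lipschitz. Squared sines of smooth bumps have this property.

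For an integer $1/h$, divide $\mathbb T$ into $h^{-d}$ cubes of side $h$. Let $\xi_i$ and $\chi_i$ be the copies of $\xi$ and $\chi$ scaled to cube $i$. Put
$$A=\eta h^{s-d/2},\qquad M=\lceil4ch^d\rceil,\qquad q=1/M, \tag{4}$$
and divide $[0,1)$ into intervals $I_1,\dots,I_M$ of length $q$.

The Sobolev sum of $A\chi_i$ is at most $CA^2h^{d-2s}=C\eta^2$. This follows by differentiation for integer $s$, and then by Hölder's inequality for all $s$. When $s=d/2$, the Hardy–Krause variation of $A\chi_i$ is at most $C\eta$. Moreover, $A^2h^d\le\eta^2$. We fix $\eta>0$ small enough that these bounds are below $K$.

**THEOREM 3.6.** *Let $d\ge2$ and $\rho_0=\gamma(2s+d)/[2(1+\gamma)d]$. There is $\kappa>0$ such that, for all large $c$, every restart procedure with budget $c$ errs by at least $\kappa c^{-\rho_0}$ with probability at least $1/3$ in some model in $\mathcal M$.*

**Proof:** Take $1/h=\lceil Bc^{\gamma/((1+\gamma)d)}\rceil$ for a large constant $B$. Then $M\le8ch^d$ for large $c$. Let $\mathcal X=\{0,1,2\}$, $x_0=0$, and $f=A1_{\{x=2\}}$. In the null model, every transition leads to state 1.

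Model $(i,j)$ differs from the null model only for $z$ in cube $i$, where
$$\pi_z=(0,\ 1-\eta^2\chi_i(z),\ \eta^2\chi_i(z)).$$
From states 1 and 2, the next state is drawn from $\pi_z$. From state 0, it is drawn from $\pi_z$ if $w\in I_j$, and remains 0 otherwise.

On $L^2(\pi_z)$, the kernel is the projection onto constants. Hence Assumption 3.1 and parts (i) and (iv) of Assumption 3.2 hold. Lemma 3.4, applied with $q=1$, gives $\omega(t)\le C\eta^ph^{d-p}t^p$. Since $d\ge p$, part (ii) holds after decreasing $\eta$. The average transient is at most
$$2h^d(1-q)^n\le2h^d(M/n)^\gamma\le16B^{-d(1+\gamma)}n^{-\gamma},$$
so part (iii) holds for large $B$.

Assign to a call the index $(i,j)$ for which $z$ is in cube $i$ and $w\in I_j$. In model $(i,j)$, all outputs are zero until such a call occurs. There are $Mh^{-d}\ge4c$ indices, and $\alpha_1$ is a constant multiple of $h^{s+d/2}$. Lemma 3.5 completes the proof. □

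## 4. A SINGLE-RUN PROCEDURE

Choose an integer $L\ge1$, with $L=1$ when $d=1$. Independently draw $a$ uniform on $\{1,\dots,L\}^d$, $U$ uniform on $\mathbb T$, and $V_1,\dots,V_c$ uniform on $(0,1)$. Set
$$Z_n=U+\frac{n-V_n}{c}\,a\pmod1,\qquad n=1,\dots,c. \tag{5}$$
Obtain $X_1$ by running $\lceil\sqrt c\,\rceil$ steps from $x_0$ with parameter $Z_1$. Then draw $X_{n+1}$ from $P_{Z_n}(X_n,\cdot)$, and return
$$\hat\alpha(c)=\frac1c\sum_{n=1}^cf(Z_n,X_n). \tag{6}$$
This takes $c+o(c)$ calls, and the excess affects neither rates nor limiting variances. The error is $\hat\alpha(c)-\alpha=\hat\alpha_1(c)+\hat\alpha_2(c)$, where
$$\hat\alpha_1(c)=\frac1c\sum_{n=1}^c\varphi_{Z_n}(X_n),\qquad \hat\alpha_2(c)=\frac1c\sum_{n=1}^cr(Z_n)-\alpha. \tag{7}$$
The first term contains both the noise and the bias. The second is the error of the outer integration.

### 4.1. An inequality for slowly varying chains

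Fix $z$ and omit it from the notation. Call $F\in L^2(\Gamma)$ *forward* if its conditional mean given $x$ is zero, and *backward* if its conditional mean given $y$ is zero. Thus $Tg=g(y)-Pg(x)$ is forward and $T'g=g(x)-P^*g(y)$ is backward.

Expanding $\|(P-\epsilon I)g\|_2^2\le(1-\epsilon)^2\|g\|_2^2$, and likewise for the adjoint $P^*$, gives
$$\|Tg\|_2^2=\|g\|_2^2-\|Pg\|_2^2\ge2\epsilon\,\mathcal E(g),\qquad \|T'g\|_2^2\ge2\epsilon\,\mathcal E(g). \tag{8}$$

**LEMMA 4.1.** *Under part (ii) of Assumption 3.1, if $\|\psi\|_{-1}<\infty$, then $\psi(x)=F(x,y)+G(x,y)$ for $\Gamma$-almost all $(x,y)$, where $F$ is forward, $G$ is backward, and both have norm at most $\|\psi\|_{-1}/\sqrt{2\epsilon}$.*

**Proof:** By (8), the functional $T'g\mapsto\pi(\psi g)$ is well defined and has norm at most $\|\psi\|_{-1}/\sqrt{2\epsilon}$. It is represented by a backward function $G$ with the same norm bound. Since $\pi(\psi g)=\Gamma(G\,T'g)=\Gamma(G\,g(x))$, the conditional mean of $G$ given $x$ is $\psi(x)$. Take $F=\psi(x)-G$. □

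The next lemma modifies one transition so that it carries $\pi_z$ almost exactly to $\pi_{z'}$.

**LEMMA 4.2.** *Under part (ii) of Assumption 3.1, let $e=D(z,z')/\epsilon$. There is a function $\theta(x,y)\in[0,2]$ such that the two marginals of $\theta\Gamma_z$ are at most $\pi_z$ and $\pi_{z'}$, respectively, and*
$$1-\Gamma_z(\theta)\le e,\qquad \Gamma_z((\theta-1)^2)\le4e.$$

**Proof:** Write $D=D(z,z')$ and $\nu=\pi_{z'}-\pi_z$. If $t>0$ and $t\|g\|_\infty\le1$, the definition of $D$ gives $\nu(g)\le D/(2t)+t\mathcal E(g)/2$. If $D=0$, it follows that $\nu=0$, and we take $\theta=1$. Otherwise, choose $1/t=\|g\|_\infty+(\mathcal E(g)/D)^{1/2}$. By (8),
$$\nu(g)\le\tfrac D2\|g\|_\infty+b\|Tg\|_2,\qquad\text{where } b^2=D/(2\epsilon).$$

By the Hahn–Banach theorem, the functional $(g,Tg)\mapsto\nu(g)$ extends, with the same bound, to all pairs consisting of a bounded function and a forward function. Hence there is a forward $J$ with $\|J\|_2\le b$ and
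$$|\nu(g)-\Gamma(J\,g(y))|\le\tfrac D2\|g\|_\infty.$$
The signed measure $(1+J)\Gamma$ therefore has first marginal $\pi_z$, and its second marginal is within $D/2$ of $\pi_{z'}$.

Let $\theta_0$ be $1+J$ truncated to $[0,2]$, and let $m_1,m_2$ be the marginals of $\theta_0\Gamma$. Since $|\theta_0-1-J|\le J^2/4$,
$$\|m_1-\pi_z\|\le b^2/4,\qquad \|m_2-\pi_{z'}\|\le D/2+b^2/4.$$
Define
$$\theta(x,y)=\theta_0(x,y)\,\frac{d(m_1\wedge\pi_z)}{dm_1}(x)\,\frac{d(m_2\wedge\pi_{z'})}{dm_2}(y).$$
The marginals of $\theta\Gamma$ are dominated as required, and $\Gamma(\theta_0-\theta)\le D/2+b^2/2$. Consequently $1-\Gamma(\theta)\le D/2+b^2\le e$, and
$$\Gamma((\theta-1)^2)\le2b^2+4\Gamma(\theta_0-\theta)\le4e.\qquad\square$$

**THEOREM 4.3.** *Suppose that part (ii) of Assumption 3.1 holds. Let $z_1,\dots,z_c$ be deterministic, let $X_1\sim\pi_{z_1}$, and let $X_{n+1}$ be drawn from $P_{z_n}(X_n,\cdot)$. Put $e=\epsilon^{-1}\sum_{n<c}D(z_n,z_{n+1})$. Then, for all $\psi_n\in L^1(\pi_{z_n})$ and $t>0$,*
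$$P\Big\{\Big|\sum_{n=1}^c\psi_n(X_n)\Big|>t\Big\}\le\frac5t\Big(\frac1\epsilon\sum_{n=1}^c\|\psi_n\|_{-1,z_n}^2\Big)^{1/2}+8\sqrt e, \tag{9}$$
$$P\Big\{\sum_{n=1}^c|\psi_n(X_n)|>t\Big\}\le\frac1t\sum_{n=1}^c\pi_{z_n}(|\psi_n|)+8\sqrt e. \tag{10}$$

**Proof:** We may assume that $e\le1$. Set $z_{c+1}=z_c$, and abbreviate the subscript $z_n$ to $n$. Let $\theta_n$ and $e_n$ come from Lemma 4.2 for the pair $(z_n,z_{n+1})$, so that $\sum_ne_n=e$. After setting $\theta_n(x,\cdot)=0$ on a $\pi_n$-null set, we have $\int\theta_n(x,y)P_n(x,dy)\le1$ for every $x$.

*A chain in exact equilibrium.* Let $Y_1\sim\pi_1$. From $Y_n=x$, move according to the subprobability kernel $\theta_n(x,y)P_n(x,dy)$ and set $B_n=1$. With the remaining probability, set $B_n=0$ and draw $Y_{n+1}$ from the normalized difference between $\pi_{n+1}$ and the second marginal of $\theta_n\Gamma_n$. By induction, $Y_n\sim\pi_n$ for all $n$.

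Let $\Omega$ be the event that all $B_n=1$. Then $P(\Omega^c)\le e$. On $\Omega$, the law of the path $Y$ has density $\Lambda=\prod_n\theta_n(x_n,x_{n+1})$ with respect to the law of the path $X$.

For $F_n\in L^2(\Gamma_n)$, put $\zeta_n=B_nF_n(Y_n,Y_{n+1})$, so that $E\{\zeta_n^2\}\le2\|F_n\|_2^2$. By the Markov property, the variables $\zeta_n-E\{\zeta_n|Y_n\}$ are orthogonal. So are the variables $\zeta_n-E\{\zeta_n|Y_{n+1}\}$.

*Sums along $Y$.* If $F_n$ is forward, then
$$E|E\{\zeta_n|Y_n\}|=\sup_{|g|\le1}\Gamma_n\big((\theta_n-1)F_n\,g(x)\big)\le2\sqrt{e_n}\,\|F_n\|_2.$$
If $F_n$ is backward, the same holds with $Y_{n+1}$ and $g(y)$. Thus, when the $F_n$ are all forward or all backward,
$$E\Big|\sum_n\zeta_n\Big|\le(\sqrt2+2\sqrt e)\Big(\sum_n\|F_n\|_2^2\Big)^{1/2}.$$
Applying this to both terms in Lemma 4.1 yields
$$E\Big\{1_\Omega\Big|\sum_n\psi_n(Y_n)\Big|\Big\}\le5\Big(\frac1\epsilon\sum_n\|\psi_n\|_{-1,n}^2\Big)^{1/2}. \tag{11}$$

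*Comparison with $X$.* Now take $F_n=\theta_n-1$. We have $\theta_n(\theta_n-1)=(\theta_n-1)^2+(\theta_n-1)$, and the last term has nonpositive $P_n(x,\cdot)$-integral. Hence
$$E\{\zeta_n|Y_n=x\}\le\int(\theta_n(x,y)-1)^2P_n(x,dy).$$
Together with orthogonality, this gives $E\{(\sum_n\zeta_n)^+\}\le\sqrt{8e}+4e$. On $\Omega$ we have $1-1/\Lambda(Y)\le\log\Lambda(Y)\le\sum_n\zeta_n$. Therefore
$$E\{(1-\Lambda(X))^+\}=P(\Omega^c)+E\{1_\Omega(1-1/\Lambda(Y))^+\}\le5e+\sqrt{8e}\le8\sqrt e.$$
It follows that $P\{X\in S\}\le P(\Omega\cap\{Y\in S\})+8\sqrt e$ for every measurable set $S$ of paths. Markov's inequality now gives (9) from (11), and gives (10) from $Y_n\sim\pi_n$. □

Consider now a random schedule $Z_1,\dots,Z_c$, fixed before the run, in which each $Z_n$ is uniform. Let $X_1$ be obtained by the warm-up described after (5). We condition on the schedule, apply Theorem 4.3, and use Jensen's inequality. For jointly measurable $\psi_z(x)$, this gives
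$$P\Big\{\Big|\sum_n\psi_{Z_n}(X_n)\Big|>t\Big\}\le\frac5t\Big(\frac c\epsilon E\{\|\psi_Z\|_{-1,Z}^2\}\Big)^{1/2}+\Delta_c, \tag{12}$$
$$P\Big\{\sum_n|\psi_{Z_n}(X_n)|>t\Big\}\le\frac ctE\{\pi_Z(|\psi_Z|)\}+\Delta_c, \tag{13}$$
where
$$\Delta_c=8\Big(\frac1\epsilon\sum_{n<c}E\{D(Z_n,Z_{n+1})\}\Big)^{1/2}+E\{\|P_Z^{\lceil\sqrt c\,\rceil}(x_0,\cdot)-\pi_Z\|\}.$$
In the schedule (5), the increments have size at most $2L/c$ and are independent of $U$. Hence
$$\sum_{n<c}E\{D(Z_n,Z_{n+1})\}\le c\,\omega(2L/c). \tag{14}$$

### 4.2. The convergence rate

For $\psi\in L^2(\mathbb T)$, let $\mathcal I(\psi)=\int_0^1\psi(U+ta)\,dt$. When $d=1$, this equals $E\{\psi(Z)\}$. The following lemma, proved in the appendix, controls the outer integration.

**LEMMA 4.4.** *(a) For the schedule (5),*
$$E\Big\{\Big(\frac1c\sum_n\psi(Z_n)-\mathcal I(\psi)\Big)^2\Big\}\le\frac1{2c}\sup_{|v|\le L/c}\|\psi(\cdot+v)-\psi\|_2^2.$$

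*(b) Let $d\ge2$ and $\delta>0$. There is $C$ such that, for all large $L$ and all $\psi$ satisfying part (iv) of Assumption 3.2,*
$$P\big\{|\mathcal I(\psi)-E\{\psi(Z)\}|>CL^{-(2s+d)/(2d-2)}\big\}\le\delta.$$

**THEOREM 4.5.** *Let $\rho=\min\{1/2,(p-1)(2s+d)/[2p(d-1)]\}$, with $\rho=1/2$ if $d=1$. For every $\delta>0$, there are $\eta,C>0$ such that the estimator (6), with $L=\lceil\eta c^{1-1/p}\rceil$ when $d\ge2$, satisfies*
$$\limsup_{c\to\infty}\ \sup_{\mathcal M}P\{|\hat\alpha(c)-\alpha|>Cc^{-\rho}\}\le\delta.$$

**Proof:** For large $c$ we have $c\,\omega(2L/c)\le K(4\eta)^p$. The second term in $\Delta_c$ is at most $Kc^{-\gamma/2}$. Choose $\eta$ so that $\Delta_c\le\delta/4$ for large $c$. By (12), we can then choose $C$ so that $|\hat\alpha_1(c)|\le Cc^{-1/2}$ with probability at least $1-\delta/2$.

Part (iv) of Assumption 3.2 bounds $\mathrm{Var}\{r(Z)\}$ uniformly on $\mathcal M$. By Lemma 4.4, with probability at least $1-\delta/2$,
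$$|\hat\alpha_2(c)|\le C\big(c^{-1/2}+L^{-(2s+d)/(2d-2)}\big),$$
where the last term is absent if $d=1$. Substitute the value of $L$ and use (7). □

### 4.3. A central limit theorem

The next lemma, also proved in the appendix, removes any need to solve Poisson's equation regularly in $z$.

**LEMMA 4.6.** *Suppose that part (i) of Assumption 3.1 holds and that $\|\psi\|_{-1,z}<\infty$. Then $\inf_{u\in\mathcal G}\|\psi-(I-P_z)u\|_{-1,z}=0$.*

For the stationary chain with fixed parameter $z$, Lemma 4.1 gives
$$n^{-1/2}\Big\|\sum_{k=1}^n\psi(X_k)\Big\|_2\le(2/\epsilon)^{1/2}\|\psi\|_{-1,z}.$$
If $\psi=(I-P_z)u$ with $u$ bounded, the square of the left side converges to $\pi_z(P_zu^2-(P_zu)^2)$. By Lemma 4.6, the left side therefore has a limit $\sigma_z(\psi)$ whenever $\|\psi\|_{-1,z}<\infty$, and
$$|\sigma_z(\psi)-\sigma_z(\psi')|\le(2/\epsilon)^{1/2}\|\psi-\psi'\|_{-1,z}. \tag{15}$$
We write $\sigma^2(z)=\sigma_z(\varphi_z)^2$ for the usual variance constant of the output.

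**THEOREM 4.7.** *Suppose that Assumption 3.1 holds. For each $c$, let a schedule and a run be generated as described before (12). Suppose that, as $c\to\infty$:*

*(i) $c^{-1}\sum_n\psi(Z_n)\to E\{\psi(Z)\}$ in probability for each bounded measurable $\psi$;*

*(ii) $c^{-1/2}\sum_{n<c}\mathrm{dist}(Z_n,Z_{n+1})\to0$ in probability;*

*(iii) $\sum_{n<c}E\{D(Z_n,Z_{n+1})\}\to0$.*

*Then $\sqrt c\,\hat\alpha_1(c)\Rightarrow N(0,E\{\sigma^2(Z)\})$.*

**Proof:** By (iii) and dominated convergence, $\Delta_c\to0$.

First replace $\varphi_z$ by $\psi_z=(I-P_z)u_z$, where $u_z(x)$ is bounded and is Lipschitz in $z$, uniformly in $x$. Extending the run by one step, we have
$$\begin{aligned}\sum_{n=1}^c\psi_{Z_n}(X_n)={}&\sum_{n=1}^c[u_{Z_n}(X_{n+1})-P_{Z_n}u_{Z_n}(X_n)]\\&+u_{Z_1}(X_1)-u_{Z_c}(X_{c+1})+\sum_{n=2}^c(u_{Z_n}-u_{Z_{n-1}})(X_n).\end{aligned}$$
By (ii), the second line is $o(\sqrt c)$ in probability. The first sum on the right is a martingale with bounded increments, for a filtration that contains the whole schedule. Its conditional variances are $v_{Z_n}(X_n)$, where $v_z=P_zu_z^2-(P_zu_z)^2$.

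Put $\bar v_z=v_z-\pi_z(v_z)$, and write
$$\bar v_z=P_z^k\bar v_z+(I-P_z)\sum_{j<k}P_z^j\bar v_z.$$
For fixed $k$, the time average of the second term tends to zero in probability by (3) and (12). The first term is controlled by (13), because $E\{\pi_Z(|P_Z^k\bar v_Z|)\}\to0$ as $k\to\infty$. Together with (i), this shows that
$$\frac1c\sum_nv_{Z_n}(X_n)\to E\{\pi_Z(v_Z)\}=E\{\sigma_Z(\psi_Z)^2\}\quad\text{in probability}.$$
A martingale array whose increments vanish uniformly, and whose total conditional variance converges in probability to a constant, is asymptotically normal with that variance (Hall and Heyde, 1980, Section 3.2). The theorem therefore holds for $\psi$.

Now enumerate $\mathcal G$ as $g_1=0,g_2,\dots$. By Lemma 4.6 and dominated convergence,
$$E\Big\{\min_{j\le k}\|\varphi_Z-(I-P_Z)g_j\|_{-1,Z}^2\Big\}\to0\quad\text{as }k\to\infty.$$
Partition $\mathbb T$ according to the first minimizing index. Approximate the indicators of the parts in $L^2(\mathbb T)$ by Lipschitz functions $\lambda_j$, and put $u_z=\sum_{j\le k}\lambda_j(z)g_j$. By (3), we can make $E\{\|\varphi_Z-\psi_Z\|_{-1,Z}^2\}$ arbitrarily small in this way.

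Inequality (12) then controls the difference between the normalized sums for $\varphi$ and $\psi$. Inequality (15) controls the difference between their limiting variances. Letting first $c\to\infty$ and then the approximation error tend to zero completes the proof. □

**THEOREM 4.8.** *Suppose that Assumption 3.1 and one of the following conditions hold.*

*(a) $d=1$ and $\omega(t)=o(t)$ as $t\to0$.*

*(b) $d\ge2$, parts (ii) and (iv) of Assumption 3.2 hold, and $L=\lceil c^\lambda\rceil$ with*
$$\frac{d-1}{2s+d}<\lambda<1-\frac1p.$$

*Then the estimator (6) satisfies*
$$\sqrt c\,(\hat\alpha(c)-\alpha)\Rightarrow N(0,E\{\sigma^2(Z)\})\quad\text{as }c\to\infty.$$

**Proof:** Condition (i) of Theorem 4.7 follows from Lemma 4.4 with $s=0$. Condition (ii) holds because the schedule has length at most $2L=o(\sqrt c)$. Condition (iii) follows from (14).

Translation is continuous in $L^2(\mathbb T)$, so the bound in Lemma 4.4(a) is $o(1/c)$ for $\psi=r$. In case (b), we also have $L^{-(2s+d)/(2d-2)}=o(c^{-1/2})$. Hence $\sqrt c\,\hat\alpha_2(c)\to0$ in probability, and (7) gives the result. □

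**Remark 4.9.** A suitable $\lambda$ exists exactly when (2) is strict. Theorem 4.8 does not use part (iii) of Assumption 3.2, so the initial transient may decay arbitrarily slowly. For $d=1$, Proposition 3.2(a) reduces the condition on $\omega$ to differentiability in mean with an integrable score, and $r$ need only be square integrable. If the limiting variance is positive, a fixed number of independent runs yields an asymptotically valid Student confidence interval.

## 5. GENERAL PROCEDURES

We now allow calls at arbitrary triples $(z,x,w)$, with the returned states fully visible. This includes state copying, common random numbers, quasi-random inputs, and adaptive multilevel schemes.

**THEOREM 5.1.** *Let $\rho$ be as in Theorem 4.5. There is $\kappa>0$ such that, for all large $c$, every procedure with budget $c$ errs by at least $\kappa c^{-\rho}$ with probability at least $1/3$ in some model in $\mathcal M$.*

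**Proof:** Suppose first that $\rho=1/2$. Take $\mathcal X=\{0,1\}$, $f=\eta x$, and $\Phi(z,x,w)=1_S(w)$ for a set $S\subset[0,1)$. These models belong to $\mathcal M$ for small $\eta$, and $\alpha$ is $\eta$ times the measure of $S$.

Divide $[0,1)$ into $N$ equal intervals. Include each in $S$ independently, with probability $1/2+b$ under one hypothesis and $1/2-b$ under the other, where $b=1/(20\sqrt c)$. A procedure sees at most $c$ of these Bernoulli variables. By Pinsker's inequality, every test between the hypotheses has average error probability above $0.4$. For large $N$, the measure of $S$ is within $b/2$ of its mean with probability at least $0.99$. The conclusion follows with $\kappa=\eta/40$.

Now suppose that $\rho<1/2$, so that $d\ge2$. Use the notation (4) with
$$1/h=\big\lceil Bc^{(p-1)/(p(d-1))}\big\rceil.$$
Since $\rho<1/2$, we have $ch^d\to\infty$. Hence $M\le8ch^d$ for large $c$, and
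$$h^{d-p}q^{1-p}\le8c^{p-1}h^{p(d-1)}\le8B^{-p(d-1)}. \tag{16}$$

*Construction.* The states are $x_0=0$ and the pairs $(l,1)$ and $(l,2)$, for $l=1,\dots,M$. The output is $A$ at the states $(l,2)$ and zero elsewhere. In the null model, $\Phi\equiv0$.

In model $(i,j)$, we set $\Phi=0$ unless $z$ is in cube $i$ and $x\in\{0,(j,1),(j,2)\}$. On these three states, put
$$\pi_z=\big(1-\xi_i(z),\ \ \xi_i(z)(1-\chi_i(z)),\ \ \xi_i(z)\chi_i(z)\big).$$
The transitions among them are as follows.

- If $w\in I_j$, the next state is drawn from $\pi_z$.
- If $w\notin I_j$ and $x=0$, the next state is 0.
- If $w\notin I_j$ and $x\ne0$, the next state is $(j,2)$ with conditional probability $\chi_i(z)$, and is $(j,1)$ otherwise.

*Membership in $\mathcal M$.* Part (i) of Assumption 3.1 is immediate from the construction. On $L^2(\pi_z)$ we have $P_z=q\Pi+(1-q)\Pi'$, where $\Pi$ projects onto constants and $\Pi'$ is conditional expectation given $1_{\{x=0\}}$. This gives part (ii) of Assumption 3.1, and also $\mathcal E_z(g)\ge q\,\mathrm{Var}_{\pi_z}(g)$.

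Since $\xi_i\chi_i=\chi_i$, we have $r=A\chi_i$. If $\chi_i(z)=0$, then $\varphi_z=0$ $\pi_z$-almost surely. If $\chi_i(z)>0$, then $\pi_z(0)=0$ and $P_z=\Pi$ on $L^2(\pi_z)$, so $\|\varphi_z\|^2_{-1,z}\le A^2$. The bounds following (4) now give part (iii) of Assumption 3.1 and parts (i) and (iv) of Assumption 3.2.

The Hellinger distance between $\pi_z$ and $\pi_{z+v}$ is at most $C|v|/h$. It is zero unless $z$ or $z+v$ lies in cube $i$. Lemma 3.4 therefore gives
$$\omega(t)\le Ch^{d-p}q^{1-p}t^p.$$
Because $\gamma\le p-1$, the average transient is at most
$$2h^d(1-q)^n\le2h^d(qn)^{-\gamma}\le2h^{d-p}q^{1-p}n^{-\gamma}.$$
By (16), parts (ii) and (iii) of Assumption 3.2 hold when $B$ is large.

*Indistinguishability.* Assign to a call $(z,x,w)$ the index $(i,j)$, where $z$ lies in cube $i$ and $j$ is determined as follows. If $x\ne0$, then $j$ is the first coordinate of $x$. If $x=0$, then $j$ is the index for which $w\in I_j$. Model $(i,j)$ returns 0 on every call with a different index.

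There are at least $4c$ indices, and $\alpha_1$ is a constant multiple of $h^{s+d/2}$, which is of order $c^{-\rho}$. Lemma 3.5 gives the result. □

**Remark 5.2.** Theorems 4.5 and 5.1 together prove the criterion (2). For $p=2$ and Sobolev smoothness, it reads $s\ge d/2-1$. Thus square integrability of $r$ suffices exactly when $d\le2$, and one derivative suffices exactly when $d\le4$. By Theorem 3.6, restart procedures with $d\ge2$ need $s\ge d/2$ even when $\gamma=1$. In the Hardy–Krause case, the criterion reads $p\ge2d/(d+1)$, which holds in every dimension when $p=2$.

## 6. CONCLUSION

We have determined the minimax rate for Bayesian steady-state means over the class given by Assumptions 3.1 and 3.2, and have shown that one continuous run attains it. On this class, the best rate depends on the dimension, the smoothness of $r$, and the regularity of the stationary law. It does not depend on the transient exponent $\gamma\in(0,p-1]$, although that exponent does limit restarted runs.

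The results concern errors in probability, and we have not proved mean squared error bounds. The upper bound holds for every $\gamma>0$, but the lower bound is proved for $\gamma\le p-1$. Classes with faster mixing may admit better rates below the threshold (2).

## APPENDIX: PROOFS FOR SECTION 4

**Proof of Lemma 4.4:** Given $U$ and $a$, the variables $\psi(Z_n)$ are independent, and their means average to $\mathcal I(\psi)$. Each conditional variance is half the mean squared difference of two conditionally independent copies. The arguments of the copies differ by at most $L/c$. Integrating over $U$ proves (a).

For (b), put $W=\mathcal I(\psi)-E\{\psi(Z)\}$. Parseval's identity gives
$$E\{W^2|a\}=\sum_{k\ne0,\ k\cdot a=0}|\hat\psi(k)|^2. \tag{17}$$
Call $k$ *primitive* if its coordinates have greatest common divisor one. For such $k$, we claim that
$$P\{k\cdot a=0\}\le\frac{2^{d-1}}{L|k|}+\frac{1}{L^2}1_{\{d\ge3,\ |k|>L\}}. \tag{18}$$

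To see this, assume that $|k_d|=|k|=m$. The equation $k\cdot a=0$ determines $a_d$ from the other coordinates. It also forces those coordinates into the lattice defined by $\sum_{j<d}k_ja_j\equiv0\pmod m$, which has index $m$ in $\mathbb Z^{d-1}$.

This lattice has a triangular basis with positive diagonal entries $b_j$ whose product is $m$. It therefore has at most $\prod_j\lceil L/b_j\rceil$ points in $\{1,\dots,L\}^{d-1}$. If every $b_j\le L$, the count is at most $(2L)^{d-1}/m$. Otherwise $m>L$ and the count is at most $L^{d-2}$. In that case there are no such points when $d=2$. Dividing by $L^d$ proves (18).

*The Sobolev case.* Let $R=(\eta L)^{1/(d-1)}$, where $0<\eta<1$. Let $\Omega$ be the event that no $k$ with $0<|k|\le R$ is orthogonal to $a$. By (18), $P(\Omega^c)\le CR^{d-1}/L=C\eta$.

On $\Omega$, every vector in (17) is a multiple of a primitive vector of norm greater than $R$. Each such vector is orthogonal to $a$ with probability at most $C/(LR)$. Hence
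$$E\{W^21_\Omega\}\le\frac{CK}{LR^{2s+1}}=C_\eta L^{-(2s+d)/(d-1)}.$$
Choose $\eta$ small and apply Chebyshev's inequality.

*The Hardy–Krause case.* Put $N(k)=\prod_j\max(1,|k_j|)$. A function of Hardy–Krause variation at most $K$ satisfies $|\hat\psi(k)|\le CK/N(k)$ for $k\ne0$ (Zaremba, 1968). Thus $\sum_{j\ne0}|\hat\psi(jk)|^2\le C/N(k)^2$.

Let $R=(\eta L)^{d/(d-1)}$, and let $\Omega$ be the event that no primitive $k$ with $N(k)\le R$ is orthogonal to $a$. Then $P(\Omega^c)\le S$ and $E\{W^21_\Omega\}\le CS/R^2$, where
$$S=\sum_{k\text{ primitive}}P\{k\cdot a=0\}\min\{1,R^2/N(k)^2\}.$$

Group the vectors $k$ by $i_j=\lfloor\log_2\max(1,|k_j|)\rfloor$. A group with $\sum_ji_j=n$ has at most $3^d2^n$ members. Each member has $N(k)\ge2^n$ and $|k|\ge2^{\max_ji_j}$.

For each $n$ there are at most $(n+1)^{d-1}$ groups. At most $(dl+1)^d$ of them have $\max_ji_j\le n/d+l$, so the sum of $2^{-\max_ji_j}$ over these groups is at most $C2^{-n/d}$. By (18), for large $L$,
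$$S\le\frac{CR^{1-1/d}}L+\frac{CR(\log R)^{d-1}}{L^2}1_{\{d\ge3\}}=C\eta+o(1).$$
Choose $\eta$ small and apply Chebyshev's inequality again. The resulting exponent $d/(d-1)$ equals $(2s+d)/(2d-2)$ for $s=d/2$. □

**Proof of Lemma 4.6:** Omit $z$, and let $\mathcal H$ be the closure of $\{\nabla g\}$ in $L^2(\Gamma)$. Each $\psi$ with $\|\psi\|_{-1}<\infty$ is represented by an element $\Psi_\psi\in\mathcal H$, with
$$\pi(\psi g)=\Gamma(\Psi_\psi\nabla g),\qquad \|\psi\|_{-1}=\sqrt2\,\|\Psi_\psi\|_2.$$
By (3), $(I-P)u$ is represented by the projection of $u(y)$ onto $\mathcal H$. Since $\mathcal G$ is dense in $L^2(\pi)$, it suffices to show that an element $\Psi\in\mathcal H$ orthogonal to every $u(y)$ is zero.

Choose $g_k$ with $\nabla g_k\to\Psi$. For the stationary chain, let $\beta_n$ be the total variation distance between the law of $(X_0,X_n)$ and $\pi\otimes\pi$. Part (i) of Assumption 3.1 implies that $\beta_n\to0$. Telescoping and Chebyshev's inequality give, for $t>0$,
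$$(\pi\otimes\pi)\{|\nabla(g_k-g_l)|>t\}\le\beta_n+n^2t^{-2}\|\nabla(g_k-g_l)\|_{L^2(\Gamma)}^2.$$
Thus $\nabla g_k$ is Cauchy in $\pi\otimes\pi$-measure, and a subsequence converges almost everywhere. By Fubini's theorem, there is $x^*$ such that $g_k-g_k(x^*)$ converges $\pi$-almost everywhere along this subsequence, to a finite function $G$. Both marginals of $\Gamma$ are $\pi$, so $\Psi=G(y)-G(x)$ holds $\Gamma$-almost everywhere.

Let $\zeta(t)=\sqrt{1+t^2}$. By strict convexity,
$$\zeta(G(x))-\zeta(G(y))+\zeta'(G(y))\,\Psi(x,y)\ge0,$$
with equality only where $\Psi=0$. The last term has mean zero by orthogonality. The difference of the first two terms also has mean zero. Indeed, this holds by stationarity when $\zeta$ is replaced by $\min(\zeta,k)$, and these truncated differences are dominated by $|\Psi|$. Equality therefore holds almost everywhere, and $\Psi=0$. □
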